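# A Global Lyapunov Function for the Stabilization of Mean-Field Ising Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of state reduction and exponential feedback stabilization for the mean-field qubit of Chalal, Amini, Amini and Laurière. One explicit Lyapunov function replaces the support theorem and the recurrence argument of earlier proofs, and gives convergence both almost surely and in mean. When the commutator in the feedback involves the control Hamiltonian $\sigma_x$, all gains $\kappa_1>0$, $\kappa_2\ge0$ are covered. The original statement has $\sigma_y$ in that place. We prove that version for $\kappa_2<5$, and show that it fails for the ground state when $\kappa_2\ge5$.

## I. Introduction

A continuously monitored qubit collapses onto a random eigenstate of the measured observable, and feedback can be used to select the outcome. For many qubits with Ising coupling, the mean-field limit adds a rotation whose speed depends on the law of the state. Chalal, Amini, Amini and Laurière [1, Theorem 2] state that this limit exhibits quantum state reduction, and that a linear feedback drives it exponentially to either eigenstate. That theorem is our subject. The dynamic programming principle in [1] is independent of it and is not revisited.

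For a single qubit, van Handel, Stockton and Mabuchi [2] obtained a stabilizing feedback through a numerical search for a Lyapunov function. The law used in [1] goes back to Tsumura [3], and Liang, Amini and Mason [4], [5] proved its almost sure exponential convergence. Their method uses the support theorem to reach a neighborhood of the target, a local Lyapunov function to stay there with high probability, and the strong Markov property to control the number of escapes. The recent review [6] follows the same scheme. The proof in [1] freezes the mean field and invokes [5, Theorem 6.3], so it rests on all these steps. Cardona, Sarlette and Rouchon [7] explain why a strict global Lyapunov function is hard to find for such laws. They obtain one for a different controller, which also feeds back the measurement current.

Our objective is to exhibit such a function for the unmodified controller. Let $p$ be the fidelity with the target, and let $y$ be the Bloch coordinate along which the control leaves the opposite eigenstate. For small $\delta$ and large $n$, the function
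$$U=y+\delta^{-n}\sum_{j>n}\frac{p^j}{j}$$
has drift bounded below by a positive constant everywhere off the target. The verification amounts to completing a square. As the series is a tail of $-\log(1-p)$, exponential convergence follows. No reachability or Markov property is needed, and the mean field enters only as a bounded coefficient.

The statement in [1] needs a correction. In [3]–[5], and in the two-player example of [1], the commutator in the feedback is taken with the control Hamiltonian, here $\sigma_x$. Theorem 2 of [1] prints $\sigma_y$ instead. We prove the $\sigma_x$ version for both targets and all $\kappa_1>0$, $\kappa_2\ge0$. For the printed version, we show that stabilization of both targets holds if and only if $\kappa_2<5$. The failure occurs at the ground state. We make no claim about the printed law at the excited state when $\kappa_2\ge5$.

*Organization.* Section II fixes notations and Section III presents the dynamics. Section IV-A contains the proof, and Section IV-B the counterexample. Section V concludes.

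## II. Notations

We write $\sigma_x,\sigma_y,\sigma_z$ for the Pauli matrices, $\rho_e=\mathrm{diag}(1,0)$, $\rho_g=\mathrm{diag}(0,1)$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A qubit state is
$$\gamma=\tfrac12(\mathbf 1+x\sigma_x+y\sigma_y+z\sigma_z),\qquad x^2+y^2+z^2\le1 .$$
A process $\gamma_t$ converges exponentially to $\varrho^\star$ *almost surely* if $\limsup_{t\to\infty} t^{-1}\log\|\gamma_t-\varrho^\star\|_2<0$ a.s. It does so *in mean* if $\mathbb E\|\gamma_t-\varrho^\star\|_2$ decays exponentially. Time indices are often omitted.

We use two standard facts. If $M$ is an Itô integral against a Wiener process, with integrand bounded in norm by $B$, then
$$M_t/t\to0\ \text{ a.s.},\qquad \mathbb E\,e^{\varepsilon M_t}\le e^{\varepsilon^2B^2t/2}\quad(\varepsilon\in\mathbb R).\tag{1}$$

## III. Mean-Field Dynamics

Fix an initial state $\gamma_0$ and put $m_t=\mathbb E[z_t]$. The system considered in [1] is
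$$
\begin{aligned}
\mathrm dx&=(-2my-2x)\,\mathrm dt-2zx\,\mathrm dW,\\
\mathrm dy&=(2mx-2y-2\alpha z)\,\mathrm dt-2zy\,\mathrm dW,\\
\mathrm dz&=2\alpha y\,\mathrm dt+2(1-z^2)\,\mathrm dW.
\end{aligned}\tag{2}
$$
For a target $\varrho^\star\in\{\rho_e,\rho_g\}$ and gains $\kappa_1>0$, $\kappa_2\ge0$, the two feedback laws are
$$\alpha^{j}=\kappa_1\big(1-\mathrm{tr}(\gamma\varrho^\star)\big)-\mathrm i\kappa_2\,\mathrm{tr}\big([\sigma_j,\gamma]\varrho^\star\big),\qquad j\in\{x,y\}.$$

*Well-posedness.* Let $\alpha\in\{0,\alpha^x,\alpha^y\}$. Clip $m$ to $[-1,1]$ and cut the coefficients off smoothly outside the ball of radius 2. They are then globally Lipschitz. Since $|\mathbb Ez-\mathbb Ez'|^2\le\mathbb E|z-z'|^2$, the usual Picard iteration gives a unique strong solution for all times. Inside that ball, $D=1-x^2-y^2-z^2$ solves the linear equation
$$\mathrm dD=-4(1-z^2)D\,\mathrm dt-4zD\,\mathrm dW.$$
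Hence $D$ stays nonnegative, and the truncations never act.

*Normalization.* Changing the signs of $y,z,W$, and hence of $m$, preserves (2). We make this change when $\varrho^\star=\rho_g$, so that the target is always $z=1$. Set
$$p=\mathrm{tr}(\gamma\varrho^\star)=\tfrac12(1+z),\qquad q=1-p.$$
Then
$$\mathrm dp=\alpha y\,\mathrm dt+4pq\,\mathrm dW,\qquad x^2+y^2\le4pq,\qquad 2q^2\le\|\gamma-\varrho^\star\|_2^2\le2q.\tag{3}$$
Computing the commutators gives
$$\alpha^x=\kappa_1q+\kappa_2y,\qquad \alpha^y=\kappa_1q+\kappa x,\tag{4}$$
where $\kappa=-\kappa_2$ for the target $\rho_e$ and $\kappa=\kappa_2$ for $\rho_g$. For both laws, $|\alpha y|$ is at most a constant times $q$. Thus $q_t$ equals $q_0$ times a stochastic exponential, and it is either always zero or always positive.

## IV. Stabilization

### A. The Lyapunov argument

The following lemma concerns two scalar Itô processes, which need not be Markov.

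**Lemma 1.** *Let $P_t\in[0,1)$ and $y_t\in[-1,1]$ satisfy*
$$\mathrm dP=(1-P)(a\,\mathrm dt+b\,\mathrm dW),\qquad \mathrm dy=g\,\mathrm dt+h\,\mathrm dW,$$
*where $a,b,g,h$ are progressively measurable and bounded in absolute value by $C$. Suppose that, for some $c>0$ and $0<\delta\le\frac12$,*

*(i) $b\ge cP$ and $a+\frac12b^2\ge cP^2-C\sqrt{P(1-P)}$;*

*(ii) $g\ge c$ whenever $P\le2\delta$.*

*Then there is $r=r(c,C,\delta)>0$ such that*
$$\mathbb E[1-P_t]\le e^{1-rt},\qquad \limsup_{t\to\infty}\tfrac1t\log(1-P_t)\le-r\ \text{ a.s.}$$

*Proof.* Choose an integer $n\ge1$ with $C^2/(2nc^2)\le c\delta^2$ and $3c\delta^2\,2^n\ge C+c$. Define
$$f(u)=\sum_{j>n}\frac{u^j}{j},\qquad U=y+\delta^{-n}f(P).$$
We have $f'(u)=u^n/(1-u)$. Put $s=\sqrt{P(1-P)}$. By Itô's formula and (i), the drift of $f(P)$ is
$$
\begin{aligned}
P^n\big(a+\tfrac12b^2\big)+\tfrac n2b^2P^{n-1}(1-P)
&\ge P^n\big(cP^2-Cs+\tfrac n2c^2s^2\big)\\
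&\ge cP^n(P^2-\delta^2),
\end{aligned}
$$
where the last step completes the square in $s$. The drift of $U$ is therefore at least
$$g+c\,(P/\delta)^n(P^2-\delta^2).$$
The second term is negative only when $P<\delta$, and is then at least $-c\delta^2$. So for $P\le2\delta$ the sum is at least $c-c\delta^2$, by (ii). For $P>2\delta$ it is at least $-C+3c\delta^2\,2^n\ge c$. In both cases the drift is at least $c/2$, and
$$U_t\ge U_0+\tfrac c2t+M_t,\qquad M_t=\int_0^t\big(h+\delta^{-n}P^nb\big)\,\mathrm dW .$$
The integrand is bounded by $B=C(1+\delta^{-n})$.

Set $\varepsilon=\min\{\delta^n,\,c/(2B^2)\}$. Since $-\log(1-P)\ge f(P)\ge\varepsilon(U-y)$ and $U_0\ge-1$, we obtain
$$1-P_t\le\exp\big(-\varepsilon(\tfrac c2t+M_t-2)\big).$$
Both conclusions follow from (1), with $r=\varepsilon c/4$. ∎

**Theorem 1.** *For every initial state, the solution of (2) has the following properties.*

- ***Quantum state reduction.*** *If $\alpha\equiv0$, then $\gamma_t$ converges almost surely to a random element of $\{\rho_e,\rho_g\}$.*

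- ***Stabilization.*** *Let $\varrho^\star\in\{\rho_e,\rho_g\}$ and $\kappa_1>0$. Take $\alpha=\alpha^x$ with any $\kappa_2\ge0$, or $\alpha=\alpha^y$ with $0\le\kappa_2<5$. Then $\gamma_t$ converges exponentially to $\varrho^\star$, almost surely and in mean. More precisely, for some $r>0$ independent of $\gamma_0$,*
$$\mathbb E[q_t]\le e^{1-rt},\qquad \limsup_{t\to\infty}\tfrac1t\log q_t\le-r\ \text{ a.s.}$$
*For $\alpha^x$, the limit superior is at most $-8$.*

*Proof.* State reduction follows from the classical martingale argument [8], also used in [1]. If $\alpha\equiv0$, then $z$ is a bounded martingale. It converges a.s., and $\mathbb E\int_0^\infty4(1-z^2)^2\,\mathrm dt\le1$. Its limit is therefore $\pm1$, which forces $x,y\to0$.

For stabilization we may assume $q_0>0$. The drift of $y$ is $g=2mx-2y-2\alpha z$. By (3) and (4), under either law, $g\to2\kappa_1$ as $p\to0$, uniformly in $|m|\le1$. Thus
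$$g\ge\kappa_1\quad\text{whenever $p$ is small enough.}\tag{5}$$

*The law $\alpha^x$.* Take $P=p$. By (3), the coefficients
$$a=\kappa_1y+\kappa_2\,y^2/q,\qquad b=4p$$
are bounded, and $a+\frac12b^2\ge8p^2-2\kappa_1\sqrt{pq}$. This gives (i), and (5) gives (ii), so Lemma 1 applies. In particular $p\to1$ and $\liminf a\ge0$ almost surely. The exponent $-8$ now follows from (1) and
$$\mathrm d\log q=-(a+8p^2)\,\mathrm dt-4p\,\mathrm dW.$$

*The law $\alpha^y$.* We apply the same lemma after giving more weight to the $x$ direction. Put
$$w=px,\qquad Q=q+\tfrac34w^2,\qquad P=1-Q.$$
From $x^2\le1$ and $x^2+y^2\le4pq$ we get
$$\tfrac14p\le P\le p,\qquad q\le Q\le4q,\qquad Q\ge p^2\big(x^2+\tfrac14y^2\big)\ge p^2|xy|.\tag{6}$$
Itô's formula gives
$$\mathrm dw=(-2mpy-2w+\alpha xy-8qzw)\,\mathrm dt+(8q-2)w\,\mathrm dW,$$
and then $\mathrm dP=Q(a\,\mathrm dt+b\,\mathrm dW)$, where
$$
\begin{aligned}
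aQ&=\alpha y+3mp^2xy-\tfrac32\alpha xyw+36qzw^2,\\
bQ&=4pq-3(3-4p)p^2x^2=4pQ-9qw^2.
\end{aligned}
$$
Let $\omega=\sqrt{pq}$, and let implied constants depend only on the gains. Since $x,y,w=O(\omega)$, $\omega^2\le q$ and $p=1-q$, these identities yield
$$aQ=(\kappa+3m)p^4xy+O(q\omega),\qquad b=4p+O(\omega).$$
By (6), $a$ and $b$ are bounded, and
$$a+\tfrac12b^2\ge-(\kappa_2+3)p^2+8p^2-O(\omega)=(5-\kappa_2)p^2-O(\omega).$$
Moreover $(3-4p)p^2\le\frac14$ on $[0,1]$, so $bQ\ge4pq-\frac34x^2\ge pq$ and $b\ge p/4$. As $p\ge P$ and $\omega\le2\sqrt{PQ}$, condition (i) holds when $\kappa_2<5$. Condition (ii) follows from (5) and $p\le4P$. Lemma 1 and $q\le1-P$ complete the proof. ∎

**Remark 1.** The ingredients of $U$ have precedents. The transverse coordinate is used in [4, Section IV-B] to bound the exit time from a neighborhood of the wrong eigenstate. Combining a logarithmic Lyapunov function with the martingale law of large numbers is classical [9], and underlies the theory of average Lyapunov functions [10]. Taking a high power so that diffusion dominates drift is the familiar barrier device from Hopf's maximum principle. What we add is their combination into one function whose drift is positive everywhere off the target.

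### B. The printed law at large gain

This subsection is not needed for Theorem 1. It shows that the restriction on $\alpha^y$ cannot be removed.

**Proposition 1.** *Let $\varrho^\star=\rho_g$, $\alpha=\alpha^y$, $\kappa_1>0$, $\kappa_2\ge5$ and $\gamma_0\ne\rho_g$. Then $\gamma_t$ converges exponentially to $\rho_g$ neither almost surely nor in mean. If $\kappa_2>5$, then $\mathbb P(\gamma_t\to\rho_g)<1$.*

*Proof.* Put $\mu=\sqrt{\kappa_2-1}\ge2$. Suppose that $\gamma_t\to\rho_g$ a.s., so that $m_t\to1$ in the normalized coordinates. We shall deduce that
$$\liminf_{t\to\infty}\tfrac1t\log\|\gamma_t-\rho_g\|_2\ge2\mu-4\quad\text{a.s.}\tag{7}$$
This excludes almost sure exponential convergence, and it is impossible when $\mu>2$.

We first locate the unstable direction. Consider the deterministic equation
$$\dot\lambda=2m\lambda^2+2m-2\kappa_2,$$
whose right-hand side tends to $2(\lambda^2-\mu^2)$. For each $\varepsilon\in(0,1]$, the interval $[\mu-\varepsilon,\mu+\varepsilon]$ is invariant backward in time on some half-line $[T_\varepsilon,\infty)$. Solve backward from $\lambda_k=\mu$ and take a subsequential limit as $k\to\infty$. This gives a solution on $[T_1,\infty)$ with $\lambda_t\to\mu$.

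Set $\zeta=\lambda x-y$, $\xi=\zeta/q$ and $G=2\kappa_1z-4\kappa_2x$. Then $G\to2\kappa_1$ a.s., and Itô's formula gives
$$
\begin{aligned}
\mathrm d\zeta&=\big(2(m\lambda-1)\zeta+Gq\big)\,\mathrm dt-2z\zeta\,\mathrm dW,\\
\mathrm d\xi&=(\beta\xi+G)\,\mathrm dt+2\xi\,\mathrm dW.
\end{aligned}
$$
Here $\beta=2(m\lambda-1)+\alpha y/q+8p$ is bounded in absolute value by a constant $B$.

We claim that, almost surely, either $\xi\to-\infty$ or $\xi$ is eventually positive. For an integer $T\ge T_1$, let $\tau_T$ be the first time $t\ge T$ at which $\xi\ge0$ or $G\le\kappa_1$. Take $\theta=(1+B^2/8)/\kappa_1$. On $[T,\tau_T)$ the process $e^{\theta\xi}$ is at most 1, and its drift is
$$e^{\theta\xi}\big(\theta G+\beta\theta\xi+2\theta^2\xi^2\big)\ge e^{\theta\xi}\big(\theta\kappa_1-B^2/8\big)=e^{\theta\xi}.$$
On $\{\tau_T>T\}$ the stopped process is thus a bounded submartingale. It converges, and $\mathbb E\int_T^{\tau_T}e^{\theta\xi}\,\mathrm dt\le1$. Hence $\xi\to-\infty$ a.s. on $\{\tau_T=\infty\}$. Almost surely, $G>\kappa_1$ on $[T,\infty)$ for some such integer $T$. If $\tau_T<\infty$ for this $T$, then $\xi_{\tau_T}\ge0$, and variation of constants shows that $\xi>0$ afterwards. The claim follows.

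In both cases $\zeta$ is eventually nonzero and $\liminf G/\xi\ge0$. For large times,
$$\mathrm d\log|\zeta|=\big(2m\lambda-2-2z^2+G/\xi\big)\,\mathrm dt-2z\,\mathrm dW.$$
Since $|\zeta|=O(\|\gamma-\rho_g\|_2)$, (7) follows from (1).

Finally, suppose that the convergence is exponential in mean. Then $\int_0^\infty q\,\mathrm dt<\infty$ a.s. The drift and diffusion coefficients of $q$ are $O(q)$, so $q$ converges a.s., necessarily to 0. Hence (7) holds. But Markov's inequality and the Borel–Cantelli lemma give almost sure exponential decay along integer times, a contradiction. ∎

## V. Conclusions

Exponential stabilization of the mean-field Ising qubit reduces to one pointwise drift inequality. It covers all gains $\kappa_1>0$, $\kappa_2\ge0$ for the $\sigma_x$ law, and the range $\kappa_2<5$ for the $\sigma_y$ law, which is sharp at the ground state. The rate in mean obtained here is not optimized. Improving it, and finding an analogue of $U$ for higher spins, are natural next questions.
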